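\documentclass{amsart}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Res}{Res}
\DeclareMathOperator{\pv}{pv}
\DeclareMathOperator{\im}{Im}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\G}{\mathcal{G}}

\begin{document}

\title[Null Lagrangians of the coherent embedding]{Null Lagrangians of the
coherent embedding in the generalized fractional calculus of variations}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We ask to what extent a coherently embedded Euler--Lagrange expression
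determines its Lagrangian. Let $T$ be a skew-symmetric generalized
fractional integral or derivative with an arbitrary integrable difference
kernel. We find all smooth autonomous Lagrangians $F(y,Ty)$ that are null,
for compactly supported scalar functions $y$, on every subinterval. Apart
from elementary degenerate kernels, the only ones are the multiples of
$y\,Ty$, up to a constant, unless the kernel belongs to one of three
families. The convolution kernel of $T$ is then a multiple of the reciprocal
of a possibly degenerate Jacobi elliptic sine, of a square wave, or of a
Dirac comb whose signs code a rotation of the circle. In each family the
null Lagrangians depend on an arbitrary function of one variable.
\end{abstract}

\maketitle

\section{Introduction}

Fractional calculus replaces the derivative by operators with memory, and
the fractional calculus of variations studies the action principles built
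from them. Cresson \cite{Cresson} asked when such a replacement is
\emph{coherent}, that is, when making it in the Euler--Lagrange equation and
making it in the action lead to the same equation. Odzijewicz, Malinowska
and Torres \cite{OMT} gave an answer in terms of the operators $K_P$, $A_P$
and $B_P$ of Agrawal \cite{Agrawal}: the integral $K_P$ is coherent whenever
its left and right parts have opposite weights. The kernel plays no role,
because coherence comes from skew-symmetry alone.

The classical theory has a further basic feature. The Euler--Lagrange
expression determines an autonomous Lagrangian only up to a constant and a
\emph{null Lagrangian} $g(y)y'$, with $g$ arbitrary (see \cite{BCO} for the
general theory). Skew-symmetry preserves one member of this family, namely
$yy'$. This leads to the following question.

\smallskip
\emph{For which kernels does the coherent embedding have other null
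Lagrangians, and what are they?}
\smallskip

We answer it for all integrable difference kernels and all smooth autonomous
scalar Lagrangians that are null on every subinterval. A non-quadratic null
Lagrangian turns out to satisfy the Laplace equation, the wave equation, or
their common degeneration. Each possibility singles out an explicit family
of kernels. We do not treat non-coherent weights or time-dependent
Lagrangians.

Nonlocal null Lagrangians have been studied in other settings. Thieme
\cite{Thieme} characterizes them for densities depending on two points.
Cabr\'e, Erneta and Felipe-Navarro \cite{CEF} construct them from fields of
extremals. Heredia \cite{Heredia} shows that the quadratic Lagrangian
$y'(G*y)$, with $G$ a Schwartz function, is null exactly when $G$ is even.
For the Hilbert transform, null Lagrangians of higher degree are implicit in
the contour integration of M.~Riesz \cite{Riesz}. We know of no earlier
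classification of the kernels that admit them.

One of our three cases leads, once the kernel has been proved regular, to
Hirzebruch's functional equation from the theory of genera. That elliptic
sines solve it for an even number of points is classical \cite{HBJ}. Its
series solutions were classified for at most six points by Bunkova
\cite{Bunkova}, and within the Krichever family by Netay \cite{Netay}. We
need the odd smooth solutions for any number of points, and we include a
proof for that case.

Section~\ref{sec:prelim} introduces the operators and the notion of null
Lagrangian. Section~\ref{sec:mr} states and proves the classification
(Theorem~\ref{thm:main}). Section~\ref{sec:ex} gives examples, including a
variational problem that has a solution precisely for the exceptional
kernels.

\section{Basic notions}
\label{sec:prelim}

Throughout, $I=(a,b)$, $L=b-a$ and $\D=C_c^\infty(I)$. Kernels are real, and
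equalities between them hold almost everywhere. For a kernel
$k\in L_1(0,L)$ and a $p$-set $P=\langle a,t,b,p,q\rangle$, the operators of
\cite{Agrawal,OMT} are
\[
K_Py(t)=p\int_a^t k(t-\tau)y(\tau)\,d\tau+q\int_t^b k(\tau-t)y(\tau)\,d\tau,
\]
$A_P=\frac{d}{dt}\circ K_P$ and $B_P=K_P\circ\frac{d}{dt}$. The order only
labels the kernel, so we omit it.

\begin{definition}[Coherent operator]
Given $k\in L_1(0,L)$, let $\kappa$ be the odd distribution
$\frac{d}{ds}k(|s|)$ on $(-L,L)$. For $y\in\D$ we put
\[
Ty(t)=(\kappa*y)(t)=\int_a^b k(|t-\tau|)\,y'(\tau)\,d\tau .
\]
\end{definition}

On $\D$ we have $T=A_P=B_P$ with $p=q=1$. The coherent integral $K_P$ of
\cite{OMT}, with $q=-p$ and kernel $k_0$, is the case $k(s)=p\int_0^sk_0$.
The operator $T$ is skew-symmetric, maps $\D$ into $C^\infty(\bar I)$, and
satisfies $\|Ty\|_\infty\le2\|k\|_1\|y'\|_\infty$. It extends continuously
to compactly supported distributions on $I$, with values in $\D'(I)$.

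Let $\Sigma=\supp\kappa\cap(0,L)$. If $k$ is constant then $T=0$, so we
assume that $\Sigma\ne\emptyset$. The following fact is used repeatedly.

\begin{remark}
\label{rem:free}
Let $d\in\Sigma$ and $t,t+d\in I$. As $y$ ranges over the test functions
supported in a given neighbourhood of $t+d$, the number $Ty(t)$ takes all
real values. Hence $(y(t),Ty(t))$ takes all values in $\R^2$ for $y$
supported near $\{t,t+d\}$.
\end{remark}

\begin{definition}[Null Lagrangian]
A function $F=F(y,w)\in C^\infty(\R^2)$ is \emph{null} if
$\int_JF(y,Ty)\,dt=0$ for every open interval $J\subset I$ and every
$y\in C_c^\infty(J)$.
\end{definition}

Equivalently, $F(0,0)=0$ and, on each subinterval, every test function
solves the Euler--Lagrange equation. By skew-symmetry, $yw$ is always null.

\begin{lemma}
\label{lem:zero}
$F$ is null if and only if $F(0,\cdot)=0$ and $\int_IF(y,Ty)\,dt=0$ for all
$y\in\D$.
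\end{lemma}

\begin{proof}
Sufficiency is clear. If $F$ is null, differentiation with respect to the
left endpoint of $J$ gives $F(0,Ty(t))=0$ for $t$ to the left of $\supp y$.
Now apply Remark~\ref{rem:free}.
\end{proof}

\begin{lemma}
\label{lem:sep}
Let $\Theta:\R\to\R$ be continuous and nonconstant, and let $l_1,l_2$ be
linear functionals on a real vector space. If
$\Theta\circ l_1=\Theta\circ l_2$, then $l_1=\pm l_2$.
\end{lemma}

\begin{proof}
Independent functionals would make $\Theta$ constant, so we may assume that
$l_2=rl_1$ with $|r|\le1$ and $l_1\neq0$. If $|r|<1$, then
$\Theta(x)=\Theta(r^jx)\to\Theta(0)$ for every $x$, a contradiction.
\end{proof}

\begin{remark}
A single interval usually suffices. Suppose that $\int_IF(y,Ty)\,dt=0$ for
all $y\in\D$. Differentiating along translates of $y$ gives
$F(0,Ty(a))=F(0,Ty(b))$. By the two lemmas, $F$ is null unless
$k'(L-s)=\pm k'(s)$ on $(0,L)$. This proviso is needed, as shown by
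$k'(s)=\sin(2\pi s/L)$ and $F=w^3$.
\end{remark}

\begin{definition}[Elliptic sine]
An \emph{elliptic sine} is the meromorphic solution of
\begin{equation}
\label{eq:sine}
S''=\mu S+2\nu S^3,\qquad S(0)=0,\quad S'(0)=1,
\end{equation}
for some $\mu,\nu\in\R$. It satisfies $S'^2=1+\mu S^2+\nu S^4$.
\end{definition}

These are the functions $\lambda^{-1}\operatorname{sn}(\lambda s)$, with
possibly complex scale and modulus, that are real on the real axis. They
include $s$, $\sin s$, $\sinh s$, $\tan s$ and $\tanh s$.

\section{Main results}
\label{sec:mr}

\begin{theorem}
\label{thm:main}
Let $k\in L_1(0,L)$ be neither constant nor a step function whose only jump
lies in $[L/2,L)$. Then the null Lagrangians are the multiples of $yw$,
except in the following three mutually exclusive cases. Here $\rho\ne0$ is
real and $k'$ is the distributional derivative on $(0,L)$.
\begin{enumerate}
\item[(E)] $k'=\rho/(\pi S)$, where $S$ is an elliptic sine with no zero in
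$(0,L)$. The null Lagrangians are the functions
\[
\im\Phi(w+i\rho y),
\]
where $\Phi$ is an even entire function with real coefficients. When
$S(s)=s$, evenness is replaced by the condition $\Phi'(0)=0$.
\item[(P)] $k'(s)=\rho\sgn\sin(\pi s/\ell)$, where $\ell>0$. The null
Lagrangians are the functions
\[
y\,\phi(w),\qquad \phi\text{ smooth and odd}.
\]
\item[(H)] $k'=\rho\sum_{0<j\ell<L}\sgn(\sin j\vartheta)\,\delta_{j\ell}$,
where $0<\ell<L/2$, $\vartheta\in\R$, and none of these sines vanishes. The
null Lagrangians are the functions
\[
\psi(w+\rho y)-\psi(w-\rho y),\qquad \psi\text{ smooth and even}.
\]
\end{enumerate}
\end{theorem}

\begin{remark}
The excluded step kernels are elementary. If $k'=\rho\delta_d$ with
$d\ge L/2$, then $T$ only couples the disjoint pairs $\{t,t+d\}$. Hence $F$
is null if and only if $F(0,\cdot)=0$ and $F(u,-\rho v)+F(v,\rho u)=0$ for
all $u,v\in\R$.
\end{remark}

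Only in case (P) is $k'$ an integrable function. For the embedding of
\cite{OMT} this gives the following result.

\begin{corollary}
Let $K_P$ have weights $q=-p\ne0$ and a kernel $k_0\in L_1(0,L)$ that is not
a multiple of $\sgn\sin(\pi s/\ell)$ for any $\ell>0$. Two smooth autonomous
Lagrangians $F(y,K_Py)$ have the same Euler--Lagrange expression on every
subinterval if and only if they differ by $c_0+c_1\,y\,K_Py$, with constants
$c_0,c_1$.
\end{corollary}

Section~\ref{sec:tri} shows that there are three types of null Lagrangians.
Sections~\ref{sec:P}--\ref{sec:E} recover the kernel from a null Lagrangian
of each type, and Section~\ref{sec:conv} completes the proof of
Theorem~\ref{thm:main}. Its hypothesis on $k$ is in force throughout.

\subsection{Three types of null Lagrangians}
\label{sec:tri}

Let $F$ be null and $y_0\in\D$. Denote by $\alpha,\beta,\gamma$ the
functions $F_{yy},F_{yw},F_{ww}$ evaluated along $(y_0,Ty_0)$. By
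Lemma~\ref{lem:zero}, $\gamma$ vanishes wherever $y_0$ does. The second
variation at $y_0$ is zero:
\begin{equation}
\label{eq:second}
\int_I\bigl[\alpha\eta\zeta+\beta(\eta T\zeta+\zeta T\eta)
+\gamma\,T\eta\,T\zeta\bigr]dt=0,\qquad\eta,\zeta\in\D .
\end{equation}
Since $T$ is skew-symmetric, this means that
\begin{equation}
\label{eq:mult}
T(\beta\eta+\gamma T\eta)=\alpha\eta+\beta T\eta .
\end{equation}
In other words, the graph $\G=\{(y,Ty):y\in\D\}$ is invariant under
multiplication by the matrix function
\[
M=\begin{pmatrix}\beta&\gamma\\ \alpha&\beta\end{pmatrix},
\]
which we call the \emph{multiplier} of $y_0$. Polynomials in multipliers
also preserve $\G$.

\begin{proposition}
\label{prop:tri}
Let $F$ be null and not a multiple of $yw$. Then $F_{ww}\not\equiv0$, the
set $\Sigma$ meets $(0,L/2)$, and $F_{yy}=cF_{ww}$ for some constant $c$.
\end{proposition}

\begin{proof}
Suppose that $F_{ww}\equiv0$. Then $F=g_0(y)+g_1(y)w$ with
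$g_0(0)=g_1(0)=0$, and $\beta=g_1'(y_0)$. Evaluate \eqref{eq:mult} at $t$,
with $\eta$ supported near $t+d$ and $d\in\Sigma$. We obtain
$\beta(t+d)=\beta(t)$, so $g_1'$ is constant. Then $g_0(y)$ is null, hence
zero, and $F$ is a multiple of $yw$. Thus $F_{ww}\not\equiv0$.

Suppose next that $\Sigma\subset[L/2,L)$. By the hypothesis on $k$, $\Sigma$
contains two points $d_1<d_2$. If $y$ is supported in one half of $I$, then
$Ty$ vanishes on that half. Fix $t\in(a,b-d_2)$. Choose $\eta,\zeta$ with
disjoint supports in the right half, near $t+d_1$ and $t+d_2$, such that
$T\eta(t)\,T\zeta(t)\ne0$. Let $y_0=y_l+y_r$, with summands supported in the
left and right halves. Then \eqref{eq:second} reads
\[
\int_a^{a+L/2}F_{ww}(y_l,Ty_r)\,T\eta\,T\zeta\,d\tau=0 .
\]
Let $y_l$ tend boundedly to a constant $x$ times the indicator of an
interval, and shrink that interval to $t$. This gives
$F_{ww}(x,Ty_r(t))=0$. Hence $F_{ww}\equiv0$, a contradiction.

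Finally, the commutator of the multipliers of $y_0$ and $y_1$ is
$\operatorname{diag}(\sigma,-\sigma)$, where
$\sigma=\gamma_0\alpha_1-\gamma_1\alpha_0$. Therefore
$T(\sigma\eta)+\sigma T\eta=0$ for all $\eta$. It follows that
$\sigma(t)+\sigma(\tau)=0$ whenever $t,\tau\in I$ and
$t-\tau\in\supp\kappa$. Take $d\in\Sigma\cap(0,L/2)$, $t\in(a,b-2d)$, and
$y_0,y_1$ supported near $\{t,t+d\}$. Then
\[
\sigma(t)=-\sigma(t+d)=\sigma(t+2d)=0 .
\]
By Remark~\ref{rem:free}, $F_{ww}(Y_0)F_{yy}(Y_1)=F_{ww}(Y_1)F_{yy}(Y_0)$
for all $Y_0,Y_1\in\R^2$, which proves the last assertion.
\end{proof}

Replacing $k$ by $k/\rho$ and $F(y,w)$ by $F(y,\rho w)$ changes $c$ into
$c/\rho^2$. So it suffices to consider $c=0,1,-1$. In the next three
subsections $F$ is as in Proposition~\ref{prop:tri}, and
$d\in\Sigma\cap(0,L/2)$.

\subsection{The parabolic case}
\label{sec:P}

\begin{proposition}
\label{prop:P}
If $c=0$, then $k$ is of the form {\rm(P)}.
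\end{proposition}

\begin{proof}
Here $F=y\phi(w)$ with $\phi'$ nonconstant, so $\alpha=0$ and
$\beta=\phi'(Ty_0)$. Applying a polynomial $\Psi(M)$ to $(y,w)\in\G$ gives
\begin{equation}
\label{eq:calculus}
T\bigl(\Psi(\beta)y+\Psi'(\beta)\gamma w\bigr)=\Psi(\beta)w .
\end{equation}
By approximation in $C^2$, this holds for every smooth $\Psi$.

Fix $t_1\in(a,b-d)$. On $t_1-I$ the distribution $\kappa$ is not zero and,
being odd, is not constant. So some $y_0$ has $Ty_0(t_1)\neq0$ and
$(Ty_0)'(t_1)\ne0$. After scaling $y_0$ we have $\beta'(t_1)\ne0$. By Sard's
theorem there is $t_0$, arbitrarily close to $t_1$, such that
$\xi=\beta(t_0)$ is a regular value of $\beta$ different from $\beta(a)$ and
$\beta(b)$. The set $Z=\beta^{-1}(\xi)$ is a finite subset of $I$. Put
\[
C=\{t\in Z:\ \kappa(\cdot-t)=\pm\kappa(\cdot-t_0)\text{ on }I\}.
\]
For $t\in Z\setminus C$, Lemma~\ref{lem:sep} with $\Theta=\phi'$ provides a
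multiplier $M_t$ with $\beta_t(t)\ne\beta_t(t_0)$. Apply the product of the
commuting matrices $(M_t-\beta_t(t))^2$ to an element of $\G$ whose second
component is nonzero at $t_0$. We obtain $(y,w)\in\G$ with $w(t_0)\ne0$ and
$y=w=w'=0$ on $Z\setminus C$.

Use this pair in \eqref{eq:calculus}, and let $\Psi$ run through mollifiers
tending to $\delta_\xi$. The right-hand side tends to
$\sum_{t\in C}m_t\delta_t$, where $m_t=w(t)/|\beta'(t)|$. The argument of
$T$ tends to a linear combination of $\delta_t$ and $\delta_t'$, $t\in C$.
By the definition of $C$, there are constants $c_0,c_1$ such that
\[
c_0\kappa+c_1\kappa'=\sum_{t\in C}m_t\delta_{t-t_0}\quad\text{on }I-t_0,
\qquad m_{t_0}\ne0 .
\]
Near $0$, the even part of this equation shows that $c_1\ne0$ and
$\kappa=\rho\sgn$ with $\rho\ne0$. The odd part then gives $c_0=0$. Thus
$\kappa$ is a step function on $I-t_0$, with jumps only in $C-t_0$.

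If $C$ has no point to the right of $t_0$, then $\kappa=\rho$ on
$(0,b-t_0)$. Otherwise let $t_0+\ell$ be the first such point. Then
$\kappa=\rho\sgn$ on $(-\ell,\ell)$, so the relation
$\kappa(s-\ell)=\pm\kappa(s)$ on $I-t_0$ holds with the minus sign. Hence
$\kappa(s)=\rho\sgn\sin(\pi s/\ell)$ on $(0,b-t_0)$. The result follows
because $t_0$ can be taken arbitrarily close to $a$.
\end{proof}

\subsection{The hyperbolic case}
\label{sec:H}

Write $\kappa^\pm=\kappa\pm\delta$, where $\delta=\delta_0$.

\begin{lemma}
\label{lem:parity}
Let $0<|h|<L$ and $\varepsilon\in\{1,-1\}$. The identity
$\kappa^+(s+h)=\varepsilon\kappa^+(s)$ cannot hold both near $s=0$ and near
$s=-h$. The same is true of $\kappa^-$.
\end{lemma}

\begin{proof}
For small $s$, the identity near $0$ says that
$\varepsilon\kappa(s+h)=\kappa(s)\pm\delta(s)$. After the substitution
$s\mapsto-h-s$, the identity near $-h$ says that
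$\varepsilon\kappa(s+h)=\kappa(s)\mp\delta(s)$, since $\kappa$ is odd.
\end{proof}

\begin{proposition}
\label{prop:H}
If $c=1$, then $k$ is of the form {\rm(H)} with $\rho=1$.
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:zero}, $F=\psi(w+y)-\psi(w-y)$, and $\psi''$ is
nonconstant. Describe an element of $\G$ by the pair
$f_\pm=w\pm y=\kappa^\pm*y$. The multiplier of $y_0$ multiplies $f_\pm$ by
$u_\pm=2\psi''(Ty_0\pm y_0)$. For $t\in I$ the functional $y\mapsto f_+(t)$
is not zero, because the even part of $\kappa^+$ is $\delta$.

Call $t'\in\bar I$ a \emph{partner} of $t\in I$ if, for a fixed sign
$\varepsilon$, we have $f_+(t)=\varepsilon f_-(t')$ for all $y$. With
$h=t'-t$, this means that
\begin{equation}
\label{eq:return}
\kappa^+(s)=\varepsilon\kappa^-(s+h)
\end{equation}
on $t-I$. Since $\kappa^+(-s)=-\kappa^-(s)$, the open set on which
\eqref{eq:return} holds is symmetric about $-h/2$.

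\emph{Step 1: every $t\in I$ has a partner.} Suppose that $t$ has none. By
Lemma~\ref{lem:sep}, for each $t'\in\bar I$ there is a multiplier with
$u_-(t')\ne u_+(t)$. By compactness, a finite sum $U$ of squares
$(u-u_+(t))^2$ satisfies $U_+(t)=0$ and $U_->0$ on $\bar I$. Skew-symmetry,
applied to the elements $f$ and $\Psi(U)f$ of $\G$, gives
\[
\int_I\Psi(U_+)f_+^2\,d\tau=\int_I\Psi(U_-)f_-^2\,d\tau
\]
for all polynomials $\Psi$, and hence for all continuous $\Psi$. Take
$\Psi\ge0$ with $\Psi(0)=1$ and $\Psi(U_-)=0$. Then $f_+(t)=0$ for all $y$,
which is false.

\emph{Step 2: two translation relations.} By Lemma~\ref{lem:parity}, the
functionals $f_+(t)$ at distinct points of $I$ never agree up to sign, and
the same holds for $f_-$. So at most two points of $I$ have an endpoint as a
partner. Any other $t$ has a unique partner $t'\in I$ and a unique sign. By
compactness, both depend continuously on $t$.

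Let $t_1$ be close to such a $t$, with displacement $h_1$. Then
$\kappa^-(s+h)=\kappa^-(s+h_1)$ on $(t-I)\cap(t_1-I)$. This interval
contains $-h$ and $-h_1$, so $h_1=h$ by Lemma~\ref{lem:parity}. Thus the
displacement and the sign are locally constant away from at most two points.

Let their values be $(h,\varepsilon)$ near $a$ and $(-h',\varepsilon')$ near
$b$. Then $0\le h,h'<L$. Letting $t$ tend to the endpoints and using the
symmetry of \eqref{eq:return}, we obtain
\begin{equation}
\label{eq:two}
\begin{aligned}
\kappa^+(s)&=\varepsilon\kappa^-(s+h)&&\text{on }(-L,L-h),\\
\kappa^+(s)&=\varepsilon'\kappa^-(s-h')&&\text{on }(h'-L,L).
\end{aligned}
\end{equation}
Both $h$ and $h'$ are positive, since otherwise $\kappa=0$.

\emph{Step 3: passage to a circle.} Put $\Lambda=h+h'$ and
$\omega=\varepsilon\varepsilon'$. By \eqref{eq:two},
$\kappa^-(s+\Lambda)=\omega\kappa^-(s)$ on $(-L,L-\Lambda)$.
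Lemma~\ref{lem:parity} forces $\Lambda\ge L$, and $\Lambda<2L$. Therefore
$\kappa$ and $\delta$ extend uniquely from $(-L,L)$ to distributions on $\R$
that are multiplied by $\omega$ under translation by $\Lambda$. For these
extensions the two equations in \eqref{eq:two} coincide, and their domains
cover $(-L,L)$. So \eqref{eq:return} holds on $\R$.

Choose $\chi\in C_c^\infty(-L,L)$ with $\sum_j\chi(\cdot+j\Lambda)=1$. The
Fourier coefficients of $\kappa$ are
$c_\xi=\langle\kappa,\chi e^{-i\xi s}\rangle$, where
$e^{i\xi\Lambda}=\omega$, and those of $\delta$ equal $1$. Equation
\eqref{eq:return} becomes $c_\xi+1=z_\xi(c_\xi-1)$ with
$z_\xi=\varepsilon e^{i\xi h}$. Hence $z_\xi\ne1$ and
\begin{equation}
\label{eq:fourier}
c_\xi=\frac{z_\xi+1}{z_\xi-1}.
\end{equation}
Since $k$ is integrable, the Riemann--Lebesgue lemma gives
$c_\xi=o(|\xi|)$. We now use the following fact \cite[Theorem~440]{HW}: if
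$x$ is irrational and $x_0$ is real, there are infinitely many integers
$j>0$ such that $jx-x_0$ lies within $3/j$ of an integer. If $h/\Lambda$
were irrational, we would have $|z_\xi-1|=O(1/\xi)$ along a sequence
$\xi\to\infty$, contradicting \eqref{eq:fourier}. Thus $h=m\ell$ and
$\Lambda=N\ell$, with $\ell>0$ and coprime integers $0<m<N$.

\emph{Step 4: the signs.} Now $c_{\xi+2\pi/\ell}=c_\xi$, so
$(e^{2\pi is/\ell}-1)\kappa=0$ and $\kappa=\sum_j\kappa_j\delta_{j\ell}$.
Here $\kappa_0=0$ and $\kappa_{j+N}=\omega\kappa_j$. Comparing the atoms of
\eqref{eq:return} at $s=0,h,\dots,(N-1)h$, we find that
\[
\kappa_{rm}=\varepsilon^r\quad(0<r<N),\qquad \varepsilon^N=-\omega^m .
\]
The last equality says that $(\varepsilon e^{i\pi/N})^N=\omega^m$. As $m$
and $N$ are coprime, there is a real $\vartheta$ with
$e^{im\vartheta}=\varepsilon e^{i\pi/N}$ and $e^{iN\vartheta}=\omega$. If
$0<j\ell<L$, then $0<j<N$, so $j=rm+r'N$ with integers $r,r'$ and $0<r<N$.
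Consequently $\sgn\sin j\vartheta=\varepsilon^r\omega^{r'}=\kappa_j$.
Finally, $\ell\le d<L/2$.
\end{proof}

\subsection{The elliptic case}
\label{sec:E}

Put $F_n=\im(w+iy)^n$. If $c=-1$, then $F$ is harmonic and vanishes for
$y=0$. Hence $F=\sum_{n\ge1}a_nF_n$, where $\sum a_nz^n$ is entire with real
coefficients. Scaling $y$ shows that such a series is null if and only if
each of its terms is null. Since $F_{ww}\not\equiv0$, some $F_n$ with
$n\ge3$ is null.

We first prove regularity of the kernel. The idea of moving a resolvent to
the outer boundary of a curve comes from the theory of polynomial hulls
\cite{Wermer}.

\begin{lemma}
\label{lem:reg}
If $F_n$ is null for some $n\ge3$, then $\kappa=\pm\pi^{-1}\pv g$, where
$g(s)-1/s$ is smooth and odd on $(-L,L)$.
\end{lemma}

\begin{proof}
Complexify $\G$. Regard the pair $f_\pm=w\pm iy$ as one function $f$ on the
disjoint union $X$ of two copies of $\bar I$. The multiplier of a real $y_0$
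acts on $f$, up to a constant factor, as multiplication by
$u_\pm=(Ty_0\pm iy_0)^{n-2}$.

Multipliers separate any two points $x,x'\in X$ lying over points $t<t'$ of
$(a,b-d)$. Indeed, otherwise $f(x)^{n-2}=f(x')^{n-2}$ for all real $y$. A
real vector space is not a finite union of proper subspaces, so
$f(x)=rf(x')$ for a fixed root of unity $r$. Choosing $y$ supported near
$t'+d$, with $Ty(t')\neq0$, shows that $r$ is real. Taking imaginary parts
then gives $y(t)=\pm y(t')$ for all $y$, which is absurd.

By Remark~\ref{rem:free}, there is $y_0$ supported in $(a,b-d)$ whose
multiplier $u$ has $\im u\not\equiv0$. By Sard's theorem, $\im u$ attains a
positive regular value on $X$. Let $\lambda_0$ be the rightmost point of
$u(X)$ on the horizontal line at that height. The set
$u^{-1}(\lambda_0)=\{x_1,\dots,x_m\}$ is finite. Since $\im u_-=-\im u_+$,
its points lie over distinct points $t_1,\dots,t_m$ of $\supp y_0$. By the
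preceding paragraph, there is $f\in\G$ with $f(x_1)\ne0$ and $f(x_j)=0$ for
$j>1$.

For large $|\lambda|$ the geometric series for $f/(u-\lambda)$ converges in
$C^1$, so $f/(u-\lambda)\in\G$. By analytic continuation this remains true
on the ray $\lambda\in\lambda_0+(0,\infty)$, which misses $u(X)$. The
$y$-components of these elements are supported in a fixed compact subset of
$I$.

Let $\lambda\to\lambda_0$ along the ray. Near $x_j$ we have
$|u-\lambda|\ge\mathrm{const}\cdot|t-t_j|$, so a numerator vanishing at
$x_j$ gives a smooth limit there. Near $x_1$ write $f=Cu'+\tilde f$, with
$C\ne0$ and $\tilde f(x_1)=0$. The ray is transversal to the curve $u$.
Hence, as in the Sokhotski--Plemelj formula,
$u'/(u-\lambda)=\frac{d}{dt}\log(u-\lambda)$ converges as a distribution to
\[
D=\pv\frac1{t-t_1}\pm i\pi\delta_{t_1}
\]
plus a smooth function. Thus the limit of $f/(u-\lambda)$ is $CD$ plus a
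smooth function on one copy of $I$, and is smooth on the other.

Let $\chi\in\D$ be real and equal to $1$ near $t_1$. Passing to the limit in
$w=Ty$ shows that $T(\chi D)\mp iD$ is smooth on $I$ for one choice of sign.
Taking imaginary parts, we see that $\kappa\mp\pi^{-1}\pv(1/s)$ is smooth on
$I-t_1$ for one choice of sign. In particular, $\Sigma$ contains arbitrarily
small numbers. We may therefore repeat the argument with $\supp y_0$, and so
$t_1$, arbitrarily close to $a$. As $\kappa$ is odd, the lemma follows.
\end{proof}

Let $\kappa$ have the form given by Lemma~\ref{lem:reg}, and let $F_n$ be
null. Take $y=\sum_{j=1}^n\lambda_j\eta_j$, where the $\eta_j$ have disjoint
supports. Only the term $nyw^{n-1}$ of $F_n$ contributes to the coefficient
of $\lambda_1\cdots\lambda_n$ in the action. The vanishing of this
coefficient is Hirzebruch's equation
\begin{equation}
\label{eq:hirz}
E(\tau):=\sum_{i=1}^n\prod_{j\ne i}g(\tau_i-\tau_j)=0
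\qquad\text{for distinct }\tau_1,\dots,\tau_n\in I .
\end{equation}

Let $\hat g\in\R((z))$ be the formal Laurent series of $g$ at $0$. Let $V$
be the span of $\hat g,\hat g',\hat g'',\dots$, and let $V^j$ be the span of
the products of $j$ elements of $V$. Put $Q(s)=sg(s)$. Then $E(\tau)$ is the
divided difference of $z\mapsto\prod_jQ(z-\tau_j)$ at the nodes
$\tau_1,\dots,\tau_n$. So $E$ is smooth and translation invariant, and each
of its derivatives at $\tau=0$ depends on finitely many Taylor coefficients
of $Q$. For polynomial $Q$ we have
$E=\frac1{2\pi i}\oint\prod_jg(z-\tau_j)\,dz$. Therefore, in general,
\begin{equation}
\label{eq:res}
\partial_1^{j_1}\cdots\partial_n^{j_n}E(0)
=\pm\Res\bigl(\hat g^{(j_1)}\cdots\hat g^{(j_n)}\bigr),
\end{equation}
and \eqref{eq:hirz} implies that $\Res$ vanishes on $V^n$.

The dimension count in the next proof is modelled on the linear versions of
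the Cauchy--Davenport and Vosper theorems \cite{BSZ}.

\begin{lemma}
\label{lem:hirz}
Let $g(s)-1/s$ be real, smooth and odd on $(-L,L)$, and suppose that
\eqref{eq:hirz} holds for some $n\ge3$. Then $g=1/S$, where $S$ is an
elliptic sine with no zero in $(0,L)$.
\end{lemma}

\begin{proof}
Every nonzero $v\in V^{n-1}$ has a pole, because $v=z^m+\cdots$ with $m\ge0$
would give $\Res(v\hat g^{(m)})\ne0$. Consider the chain of $n-2$ inclusions
\[
\hat g^{\,n-2}V\subset\hat g^{\,n-3}V^2\subset\dots\subset V^{n-1}.
\]
Its first member contains series with poles of every order $\ge n-1$, so it
has codimension at most $n-2$ in the last. Hence either
$V^{j+1}=\hat gV^j$ for some $1\le j\le n-2$, or $\dim(V^2/\hat gV)=1$.

Since $\hat g$ is odd, there is $\mu\in\R$ for which the even series
\[
e=\hat g\hat g''-2\hat g'^2+\mu\hat g^2\in V^2
\]
has no pole. In the first case $V^j$ is invariant under multiplication by
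$\hat g'/\hat g$ and $\hat g''/\hat g$, and so by $e/\hat g^2$. This series
vanishes at $0$, while the chain shows that nonzero elements of $V^j$ have
bounded order of vanishing. Thus $e=0$. In the second case the power series
$e,e'\in V^2$ are linearly dependent, because every nonzero element of
$\hat gV$ has a pole. They have opposite parities, so $e'=0$. In both cases
$e=-2\nu$ for a constant $\nu$. This is equation \eqref{eq:sine} for
$1/\hat g$. Hence $\hat g$ is the Laurent series of $1/S$ for an elliptic
sine $S$.

It remains to pass from series to functions. In \eqref{eq:hirz}, let
$\tau_2,\dots,\tau_n$ tend to $\tau_1-s$. We obtain
\[
g(s)^{n-1}+\frac1{(n-2)!}\,\partial_z^{\,n-2}
\bigl[Q(z)^{n-1}g(z-s)\bigr]_{z=0}=0,\qquad0<s<L .
\]
As $g$ is odd, this is a differential equation
$g^{(n-2)}=\pm(n-2)!\,g^{n-1}+\sum_{j<n-2}b_jg^{(j)}$ with constants $b_j$.
It is satisfied by $\hat g$, and hence by $1/S$. The difference
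$\Delta=g-1/S$ vanishes to infinite order at $0$. The vector
$U=(\Delta,s\Delta',\dots,s^{n-3}\Delta^{(n-3)})$ satisfies $|sU'|\le C|U|$
for small $s>0$. By Gronwall's inequality, $|U(s)|\le(s/s_0)^C|U(s_0)|$,
which tends to zero as $s_0\downarrow0$. So $g=1/S$ near $0$. By uniqueness
for the differential equation, equality persists in $(0,L)$ up to the first
zero of $S$. There is no such zero, since $g$ is continuous on $(0,L)$.
\end{proof}

The two lemmas prove the following.

\begin{proposition}
\label{prop:E}
If $c=-1$, then $k$ is of the form {\rm(E)} with $\rho=\pm1$.
\end{proposition}

\subsection{Proof of the classification}
\label{sec:conv}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The three families are disjoint, and in each of them $k$ determines
$|\rho|$. Suppose that $F$ is null and not a multiple of $yw$. By
Propositions~\ref{prop:tri}, \ref{prop:P}, \ref{prop:H} and \ref{prop:E},
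$k$ belongs to one of the families and $F$ is given by the corresponding
formula, so far with no parity condition on $\Phi$, $\phi$ or $\psi$. The
multiples of $yw$ are also given by each formula. It remains to decide which
of these functions are null. They all vanish for $y=0$, so by
Lemma~\ref{lem:zero} we need only integrate over $I$. We may take $\rho=1$.

\emph{Case} (P). Extend $\kappa$ to $\R$ by its formula and $y$ by zero.
Then $w=\kappa*y$ satisfies $w(t+\ell)=-w(t)$ and
$w'=2\sum_j(-1)^jy(\cdot+j\ell)$. For odd $\phi$,
\[
\int_Iy\,\phi(w)\,dt=\frac12\int_0^\ell w'\phi(w)\,dt
=\frac12\int_{w(0)}^{-w(0)}\phi(x)\,dx=0 .
\]
Conversely, let $y$ be supported in an interval shorter than $\ell$, and put
$m=\int y$. The action is then $\frac12\int_{-m}^m\phi$. It vanishes for all
$m$ only if $\phi$ is odd.

\emph{Case} (H). Fix $t$, and let $y_j,w_j$ be the values of $y,Ty$ at the
points $t+j\ell\in I$. Write $j\vartheta=\varphi_j+\pi m_j$, with
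$\varphi_j\in[0,\pi)$ and integers $m_j$. The $\varphi_j$ are distinct, and
\[
\sgn\sin(i-j)\vartheta=(-1)^{m_i+m_j}\sgn(\varphi_i-\varphi_j).
\]
Relabel the points as $1,\dots,r$ in increasing order of $\varphi_j$, and
put
\[
Z_i=\sum_{j\le i}(-1)^{m_j}y_j-\sum_{j>i}(-1)^{m_j}y_j .
\]
Then $w_i+y_i=(-1)^{m_i}Z_i$ and $w_i-y_i=(-1)^{m_i}Z_{i-1}$. For even
$\psi$ the sum $\sum_iF(y_i,w_i)$ telescopes to $\psi(Z_r)-\psi(Z_0)$. This
is zero because $Z_0=-Z_r$. Integration over $t\in(a,a+\ell)$ shows that $F$
is null. Conversely, if $y$ is supported in an interval shorter than $\ell$,
the action is $\int(\psi(y)-\psi(-y))\,dt$. So $\psi$ must be even.

\emph{Case} (E). We must decide which $F_n$ are null. Clearly $F_1=y$ is
not. Let $n\ge2$, $g=1/S$ and $f(z)=\pi^{-1}\int g(z-\tau)y(\tau)\,d\tau$.
The function $f$ is holomorphic near $\bar I$ off the support of $y$, and
$f(t\pm i0)=w\mp iy$. Integrating $f^n$ along a thin contour around the
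support gives
\[
\int_IF_n\,dt=\frac1{2i}\oint f^n\,dz
=\pi^{1-n}\int_{I^n}E(\tau)\prod_jy(\tau_j)\,d\tau .
\]
Here $E$ is real analytic. By \eqref{eq:hirz} and \eqref{eq:res}, $F_n$ is
null if and only if $\Res$ vanishes on $V^n$.

From $g'^2=g^4+\mu g^2+\nu$ and $g''=2g^3+\mu g$ we get
$V\subset g\R[g^2]+g'\R[g^2]$. For even $n$, the space $V^n$ therefore lies
in the ring $\R[g^2]+gg'\R[g^2]$. Each element of this ring is an even
series plus a derivative, so it has zero residue.

Let $n\ge3$ be odd. If $\mu=\nu=0$, then $V^n=z^{-n}\R[z^{-1}]$, and $F_n$
is null. If $\nu\ne0$, the identity $gg''-2g'^2+\mu g^2=-2\nu$ shows that
$1\in V^2$. Then $V^n$ contains $g$, whose residue is $1$. If $\nu=0$ and
$\mu\ne0$, the substitution $x=S(z)$ gives
$\Res g^n=\Res x^{-n}(1+\mu x^2)^{-1/2}\ne0$. Thus odd $n\ge3$ occur exactly
when $S(s)=s$.
\end{proof}

\begin{remark}
The integrability of $k$ cannot be dropped. Take $\Lambda=L$, $\omega=-1$,
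$\varepsilon=1$ and $h=L/\sqrt2$ in \eqref{eq:fourier}. Then
$c_\xi=-i\cot(\xi h/2)=O(|\xi|)$. These coefficients define a real odd
distribution $\kappa$ outside the three families. It satisfies
\eqref{eq:return} on $\R$, so the antiperiodic functions $f_\pm$ are
translates of each other. Hence $\psi(w+y)-\psi(w-y)$ is null for every
smooth even $\psi$.
\end{remark}

\section{Illustrative examples}
\label{sec:ex}

\begin{example}
Let $p=q=1$, $0<r<1$ and $\lambda>0$. For the Riemann--Liouville and Caputo
kernel $s^{-r}/\Gamma(1-r)$, the tempered kernel $s^{-r}e^{-\lambda s}$ and
the exponential kernel $e^{-\lambda s}$, the only null Lagrangians are the
multiples of $yw$. On the other hand:
\begin{itemize}
\item $k(s)=\pi^{-1}\log\tanh(s/2)$ is of type (E) with $S=\sinh$, and
$yw^3-y^3w$ is null;
\item $k(s)=\operatorname{dist}(s,2\mathbb Z)$ is of type (P) with $\ell=1$,
and $yw^3$ is null;
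\item for $L=6$, the step function with values $0,1,0,-1,0,-1$ on successive
unit intervals is of type (H) with $\vartheta=2$, and $yw^3+y^3w$ is null.
\end{itemize}
\end{example}

\begin{example}
Let $k$ be as in Theorem~\ref{thm:main}, $P=\langle a,t,b,1,1\rangle$ and
$c\in\R$. Among Lipschitz functions, consider the problem
\begin{equation}
\label{eq:ex}
\begin{gathered}
\mathcal J[y]=\int_a^b\Bigl(y'^2-2y+y\,(B_Py)^3+c\,y^3B_Py\Bigr)dt
\longrightarrow\min,\\
y(a)=y(b)=0 .
\end{gathered}
\end{equation}
We claim that \eqref{eq:ex} has a solution exactly in the following cases:
$c<0$ and $k$ is of type (E) with $\rho^2=-c$; $c=0$ and $k$ is of type (P);
$c>0$ and $k$ is of type (H) with $\rho^2=c$.

By Theorem~\ref{thm:main}, these are the cases in which $F=yw^3+cy^3w$ is
null. Every admissible $y$ is a uniform limit of test functions whose
derivatives converge to $y'$ boundedly and almost everywhere. So the quartic
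part of $\mathcal J$ then vanishes on all admissible functions, and the
unique minimizer is $y(t)=(t-a)(b-t)/2$.

In every other case, Lemma~\ref{lem:zero} provides $y\in\D$ on which the
quartic part is not zero. The reflection $t\mapsto a+b-t$ changes its sign,
so we may assume that it is negative. Then
$\mathcal J[\lambda y]\to-\infty$ as $\lambda\to\infty$.
\end{example}

\end{document}
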